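# Hidden Equations and the Stability of Infinitely Constrained Mathematical Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenberg and Pierskalla showed that a bounded feasibility region with nonempty strict interior, described by possibly infinitely many inequalities, is lower semicontinuous under uniform perturbations iff its strict interior is dense in it. We determine how far this criterion extends when a function may be constrained from both sides, as in equations, sign conditions, and conditional constraints. The constraints and their perturbations are assumed equicontinuous. The system may be any intersection of finite systems, a countable union of finite systems, or any composition of one-sided inequalities. To its logical structure we attach a combinatorial number $\kappa$, the size of the smallest system of equations hidden in it. The criterion is valid for all programs of that structure in $n$ variables iff $n<\kappa$. In that range we also find the exact modulus of lower semicontinuity, without assuming boundedness. The finite structures for which the criterion holds in every dimension correspond to Lawrence's lopsided sets. For unrestricted finite structures, stability is undecidable even for affine functions of two variables.

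**Key Words.** Stability of infinite programs, disjunctive constraints, lower semicontinuity, dimension theory, lopsided sets.

## 1. Introduction

The functions in a mathematical program are seldom known exactly. One therefore wants to tell, from the given functions alone, whether a small error can destroy part of the feasibility region. We study this question for

P: maximize $f(x)$ over $x\in S$, subject to $\bar g(x)\in C$.

Here $S\subset E^n$, and $\bar g=(\bar g_\gamma)_{\gamma\in\Gamma}$ is a possibly infinite family of real functions. The set $C$ is built from the conditions $y_\gamma\le0$ and $y_\gamma\ge0$ by unions and intersections.

Greenberg and Pierskalla (Ref. 1), extending Evans and Gould (Ref. 2), treated the case in which only the conditions $y_\gamma\le0$ occur. Their criterion is the *closure property*: every feasible point is a limit of strictly feasible points. Their proof depends on the fact that adding a positive constant to every function tightens all constraints at once.

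This fact is lost when a function is used on both sides. An equation is the obvious case. Others are "$\bar g_1,\dots,\bar g_m$ have a common sign" and "impose $\bar g_2\le0$ or $\bar g_3\le0$ according to the sign of $\bar g_1$." Treating $\bar g_1$ and $-\bar g_1$ as unrelated functions changes the problem, since it makes even the equation $x=0$ unstable.

Later work on infinite systems concerns linear, convex, or semicontinuous inequalities (Refs. 3–5). Equations, semi-infinite constraints, and complementarity constraints with smooth data are handled by constraint qualifications (Refs. 6–9). Equations with merely continuous data lead to topological methods (Refs. 10–11). We know of no earlier result that identifies the logical structures for which the closure property characterizes stability.

We identify them, in each dimension, for two classes of structures. Together these contain all those of Ref. 1 and all finite ones. The criterion fails exactly when the structure conceals a system of at most $n$ equations. For instance, it holds in every dimension for any number of conditional constraints on separate functions. For the common-sign constraint on $m\ge2$ functions, it holds precisely when $n\le m-2$.

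## 2. Background and Notation

For $y\in\mathbb R^\Gamma$, let $\|y\|=\sup_\gamma|y_\gamma|$, and put
$$\rho(g,\bar g)=\sup_{x\in S}\|g(x)-\bar g(x)\|.$$
We call $g$ *continuous* if $\|g(x')-g(x)\|\to0$ as $x'\to x$. For finite $\Gamma$ this is ordinary continuity. It also holds when $\Gamma$ is compact and $g_\gamma(x)$ is jointly continuous. The space of bounded vectors is denoted by $\ell^\infty$.

Write $y\succeq z$ if $y_\gamma z_\gamma>0$ whenever $z_\gamma\ne0$. A *sign vector* has entries in $\{-1,0,1\}$. A *form* is a set $C\subset\mathbb R^\Gamma$ obtained from the half-spaces $\{y_\gamma\le0\}$ and $\{y_\gamma\ge0\}$ by arbitrary unions and intersections. Equivalently, $y\in C$ and $y\succeq z$ imply $z\in C$. A form is *one-sided* if it is built from the half-spaces $\{y_\gamma\le0\}$ alone, and *finite* if it involves finitely many coordinates.

The feasibility region is $\sigma(g)=\{x\in S\mid g(x)\in C\}$. For $t>0$, let
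$$\sigma^t=\{x\in S\mid y\in C\text{ whenever }\|y-\bar g(x)\|\le t\},\qquad \sigma^0=\bigcup_{t>0}\sigma^t.$$
The set $\sigma^0$ is the *strict interior*, and the *closure property* is $\operatorname{cl}\sigma^0=\operatorname{cl}\sigma(\bar g)$. For a one-sided composition, let $G$ be obtained by writing inf for each union and sup for each intersection. Then $\{G<-t\}\subset\sigma^t\subset\{G\le-t\}$, so $\sigma^0=\{G<0\}$, as in Ref. 1.

Let $d(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, where the distance to the empty set is $+\infty$. We consider three classes of perturbations $g$: *arbitrary*, *continuous*, and *constant* (that is, $g=\bar g+b$). For a given class and $\sigma(\bar g)\neq\varnothing$, the *lower modulus* is
$$\lambda(\delta)=\sup\{d(\sigma(\bar g),\sigma(g))\mid\rho(g,\bar g)<\delta\}.$$
We say that $\sigma$ is *lsc* at $\bar g$ if $\lambda(\delta)\to0$ as $\delta\to0$. Ref. 1 disregards perturbations with empty feasibility region. This makes no difference when $\sigma^0\ne\varnothing$, which is assumed there.

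Upper semicontinuity needs no separate study. A point $x$ is feasible for some perturbation of size less than $\delta$ iff $\operatorname{dist}(\bar g(x),C)<\delta$, and then a constant perturbation suffices. So for every form and each class, $\sigma$ is upper semicontinuous iff
$$d(\{x\mid\operatorname{dist}(\bar g(x),C)<\delta\},\sigma(\bar g))\to0.$$

The closest earlier results are the following.

(1) For a one-sided form with $\sigma^0\ne\varnothing$ and $\sigma(\bar g)$ bounded, $\sigma$ is lsc iff the closure property holds. Ref. 1 proves this for intersections and extends it, under regularity assumptions, to unions and compositions.

(2) If $k>n$, every continuous map of $S\subset E^n$ into $E^k$ is a uniform limit of continuous maps without zeros. If $k\le n$, this is false in general (Ref. 10, Chapter VI).

(3) Franek and Krčál (Ref. 11) reduce the persistence of solutions of piecewise linear equations to an extension problem. They show that persistence is undecidable in sufficiently high dimensions.

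Section 3 gives a common extension of (1) and (2) for continuous data. Section 4 treats unions, and Section 5 treats compositions. All proofs are in the Appendix.

## 3. Intersection Forms

When discontinuous perturbations are admitted, the argument of Ref. 1 applies to every form and needs no regularity. We record this elementary fact for comparison.

**Lemma 3.1.** Let $C$ and $\bar g$ be arbitrary, with $\sigma(\bar g)\ne\varnothing$. For arbitrary perturbations:

(i) $\lambda(\delta)=\sup_{0<t<\delta}d(\sigma(\bar g),\sigma^t)$;

(ii) $\sigma$ is lsc at $\bar g$ iff $d(\sigma(\bar g),\sigma^t)\to0$ as $t\to0$;

(iii) if $\sigma(\bar g)$ is bounded, $\sigma$ is lsc at $\bar g$ iff the closure property holds.

If $C$ is one-sided, the same statements hold for constant perturbations.

A discontinuous perturbation can jump over any equation, so for two-sided forms the question of interest concerns continuous perturbations. The answer depends on the following invariant.

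Let $s$ be a sign vector, and let $I$ be a finite set of indices at which $s$ vanishes. We say that the pair $(s,I)$:

- *certifies* $C$ if every $y\succeq s$ with $y_I=0$ belongs to $C$;
- is *relaxable* if, for some $e\in\{-1,1\}^I$, every $y\succeq s+e$ belongs to $C$.

Here $e$ is extended by zeros. A *hidden system of equations* is a certifying pair that is not relaxable. Thus the equations $y_I=0$, with the signs $s$, guarantee feasibility, and they cannot be replaced by inequalities. Necessarily $I\neq\varnothing$. Define
$$\kappa(C)=\min\{|I|\mid(s,I)\text{ is a hidden system}\},$$
with $\kappa(C)=\infty$ if there is none. This number does not depend on $S$ or $\bar g$.

A one-sided form has $\kappa=\infty$, since $e=(-1,\dots,-1)$ relaxes any certifying pair. A system of $k$ equations has $\kappa=k$.

The common-sign form $\{y\le0\}\cup\{y\ge0\}$ in $\mathbb R^m$, $m\ge2$, has $\kappa=m-1$, although it displays no equation. Indeed, a certifying pair with $s\ne0$ has entries of one sign at all indices outside $I$, and that sign relaxes it. A pair $(0,I)$ certifies iff $|I|\ge m-1$, and it is not relaxable when $|I|=m-1$.

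We call $C$ an *intersection form* if $\Gamma$ can be split into $\Gamma_1$ and $\Gamma_2$ so that $C$ is an intersection of any number of *clauses*. A clause is a union of any number of half-spaces $\{y_\gamma\le0\}$, $\gamma\in\Gamma_1$, and finitely many half-spaces $\{\pm y_\gamma\le0\}$, $\gamma\in\Gamma_2$. By the distributive law, this class includes every one-sided form (take $\Gamma_2=\varnothing$) and every intersection of finite forms (take $\Gamma_1=\varnothing$).

The next lemma supplies a substitute for the addition of a constant. We write $\dim S$ for topological dimension, so $\dim S\le n$.

**Lemma 3.2.** Let $C$ be an intersection form, let $\dim S<\kappa(C)$, and let $\bar g$ be continuous. If $0<t<\delta$, there is a continuous $g$ with
$$\rho(g,\bar g)<\delta\qquad\text{and}\qquad\sigma(g)\subset\sigma^t.$$
If $\Gamma$ is finite and $S$ is compact, $g-\bar g$ can be taken to be polynomial.

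Our main result consists of the following theorem and its converse.

**Theorem 3.1.** Let $C$ be an intersection form, and let $\bar g$ be continuous with $\sigma(\bar g)\ne\varnothing$. Suppose that $n<\kappa(C)$ or, more generally, that $\dim S<\kappa(C)$. Then, for continuous perturbations,
$$\lambda(\delta)=\sup_{0<t<\delta}d(\sigma(\bar g),\sigma^t)\qquad\text{for all }\delta>0.$$
Hence $\sigma$ is lsc at $\bar g$ iff $d(\sigma(\bar g),\sigma^t)\to0$. If $\sigma(\bar g)$ is bounded, $\sigma$ is lsc at $\bar g$ iff the closure property holds.

**Theorem 3.2.** Let $C$ be an intersection form with $\kappa(C)\le n$. There is a continuous $\bar g$ on $S=[-1,1]^n$ such that $\sigma(\bar g)\ne\varnothing$, $\sigma^0=\varnothing$, and, for continuous perturbations,
$$\lambda(\delta)\le2\sqrt n\,\delta\qquad\text{for }0<\delta\le1/2.$$

Assuming $\sigma^0\ne\varnothing$ does not rescue the criterion. If $C$ has an interior point, adjoin to $S$ an isolated point at which $\bar g$ takes that value. The map remains lsc, and the closure property still fails.

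Now let $F_{\sup}(g)=\sup\{f(x)\mid x\in\sigma(g)\}$, with $\sup\varnothing=-\infty$.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, for every $f$,
$$\inf\{F_{\sup}(g)\mid g\text{ continuous},\ \rho(g,\bar g)<\delta\}=\inf_{0<t<\delta}\ \sup_{x\in\sigma^t}f(x).$$
For continuous perturbations, $F_{\sup}$ is lower semicontinuous at $\bar g$ for every continuous $f$ iff the closure property holds.

## 4. Union Forms

A clause of an intersection form contains only finitely many two-sided functions. To allow infinitely many two-sided alternatives, call $C$ a *union form* if $\Gamma$ is countable and $C$ is a union of finite forms.

**Theorem 4.1.** Lemma 3.2, Theorems 3.1 and 3.2, and Corollary 3.1 hold for union forms.

Countability was not needed for intersections, but it is needed here.

**Example 4.1.** Let $\Gamma$ be an uncountable well-ordered set, and let
$$C=\bigcup_{\gamma<\gamma'}\{y_\gamma\ge0,\ y_{\gamma'}\le0\},\qquad \bar g_\gamma(x)=x,\qquad S=[-1,1].$$
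Then $\kappa(C)=\infty$, $\sigma(\bar g)=\{0\}$, and $\sigma^0=\varnothing$. Nevertheless, $\sigma$ is lsc for continuous perturbations.

## 5. Compositions

Theorem 3.1 does not extend to all infinite compositions of two-sided conditions, even countable ones.

**Example 5.1.** Let $\Gamma=\mathbb Q$, $S=[0,1]$, $\bar g_\gamma(x)=\gamma-x$, and
$$C=\bigcap_{u\in\mathbb Q}\Big[\bigcup_{\gamma<u}\{y_\gamma\ge0\}\cup\bigcup_{\gamma>u}\{y_\gamma\le0\}\Big].$$
Then $\kappa(C)=\infty$, the feasible points are the irrational ones, and $\sigma^0=\varnothing$. Again $\sigma$ is lsc for continuous perturbations.

Within the classes of Sections 3 and 4, the hypothesis on $\kappa$ can often be checked piece by piece.

**Lemma 5.1.** Let the forms $C_j$ involve disjoint sets of coordinates, none containing the index $0$. Then $\kappa\ge\inf_j\kappa(C_j)$ for $\bigcap_jC_j$, for $\bigcup_jC_j$, and for the conditional form
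$$(\{y_0\le0\}\cap C_1)\cup(\{y_0\ge0\}\cap C_2).$$

For the rest of this section, $\Gamma$ is finite. A set $A\subset\{-1,1\}^\Gamma$ *shatters* $I$ if its projection on $\{-1,1\}^I$ is onto. It is *lopsided* (Refs. 12–13) if it shatters exactly $|A|$ sets.

**Theorem 5.1.** Let $\Gamma$ be finite. Then $\kappa(C)=\infty$ iff $C$ is a union of closed orthants whose sign vectors form a lopsided set.

By Theorems 3.1 and 3.2, these are exactly the finite forms for which the closure criterion holds, for continuous perturbations, in every dimension. For other finite forms, the method still gives a necessary condition.

**Corollary 5.1.** Let $\Gamma$ be finite, let $\bar g$ be continuous, and let $\sigma$ be lsc at $\bar g$ for continuous perturbations. For each feasible $x\notin\operatorname{cl}\sigma^0$, there is a hidden system $(s,I)$ with $|I|\le n$ and $s\succeq\bar g(x)$. In particular, $\bar g_I(x)=0$.

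We next find the exact scope of the criterion for the right-hand-side perturbations of Evans and Gould. For a sign vector $s$ with zero set $Z$, let
$$V_s=\{u\in\mathbb R^Z\mid s+u\notin C\}.$$

**Theorem 5.2.** Let $\Gamma$ be finite and $n\ge1$. The following are equivalent.

(a) For every $S\subset E^n$, not necessarily closed, and every continuous $\bar g$ with $\sigma(\bar g)$ nonempty and bounded, $\sigma$ is lsc for constant perturbations iff the closure property holds.

(b) Every nonempty $V_s$ contains a vector $b$ with $V_s+b\subset V_s$.

The common-sign form violates (b), because $V_0=-V_0$ and $0\notin V_0$. Yet Theorem 3.1 applies to it when $n\le m-2$. So that theorem cannot be proved with constant perturbations.

We have given no criterion for $n\ge\kappa(C)$. In general, no effective one exists.

**Theorem 5.3.** No algorithm decides, given a finite form and rational affine functions $\bar g_\gamma$ on $S=E^2$, whether $\sigma$ is lsc at $\bar g$ for continuous perturbations. This remains true when $\sigma(\bar g)$ is compact and $\sigma^0\ne\varnothing$.

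## 6. Appendix

**Proof of Lemma 3.1.** If $\rho(g,\bar g)\le t$, then $\sigma(g)\supset\sigma^t$. Conversely, at each $x\notin\sigma^t$ choose $g(x)\notin C$ within distance $t$ of $\bar g(x)$, and put $g=\bar g$ elsewhere. Then $\sigma(g)=\sigma^t$. For a one-sided form, $g_\gamma=\bar g_\gamma+t$ has the same effect. This proves (i), and (ii) follows because $\sigma^t$ grows as $t$ decreases.

The condition in (ii) implies the closure property. If the closure property holds, $\operatorname{dist}(\cdot,\sigma^t)$ decreases to zero on $\operatorname{cl}\sigma(\bar g)$. When this set is compact, the convergence is uniform by Dini's theorem. ∎

We use two standard facts about a subset $X$ of a Euclidean space (Ref. 14).

(D1) If $\dim X\le m$, every open cover has a locally finite open refinement in which no point belongs to more than $m+1$ sets.

(D2) Let $B_+$ and $B_-$ be disjoint closed subsets of $X$, and let $X_1,\dots,X_r$ be nonempty closed subsets. There is a continuous $p:X\to[-1,1]$, positive on $B_+$ and negative on $B_-$, with $\dim(X_i\cap\{p=0\})<\dim X_i$ for all $i$.

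To obtain (D2), use the decomposition and enlargement theorems to split $X_i$ into a $G_\delta$ set of lower dimension and an $F_\sigma$ set $Z_i$ of dimension at most zero. By the sum theorem, $\bigcup Z_i$ has dimension at most zero. By the separation theorem, it is covered by disjoint open sets $U_\pm\supset B_\pm$. Take $p$ positive on $U_+$, negative on $U_-$, and zero elsewhere.

The following selection lemma is the main step. Put
$$O(s)=\{y\in\ell^\infty\mid y\succeq s,\ y\notin C\}.$$

**Lemma 6.1.** Let $C$ be a union form or an intersection form. Let $X$ be a subset of a Euclidean space with $\dim X\le m<\kappa(C)$. Suppose that a sign vector $s(x)$ is given for each $x\in X$, with $O(s(x))\ne\varnothing$ and $s(x)\succeq s(x')$ for all $x'$ near $x$. Then there is a continuous $h:X\to\ell^\infty$ with $h(x)\in O(s(x))$ for all $x$.

Part (i) of the proof adapts the successive partitions of Eilenberg and Otto (Ref. 15). Part (ii) uses the extension over a nerve that is standard in selection theory (Ref. 16). The connectivity statement in part (ii) is known for finite $\Gamma$ and $\kappa=\infty$, since the cube complexes of lopsided sets are contractible (see Ref. 17).

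**Proof.** **(i)** *Union forms.* This case includes every form with finite $\Gamma$. Enumerate $\Gamma$ as $1,2,\dots$. We construct continuous functions $h_k:X\to[-1/k,1/k]$ so that, at stage $k$:

(α) for each $x$, some $y\in O(s(x))$ has $\operatorname{sign}y_i=\operatorname{sign}h_i(x)$ for all $i\le k$;

(β) for each $J\subset\{1,\dots,k\}$, the set $X_J=\{x\mid h_i(x)=0\text{ for }i\in J\}$ is empty or has dimension at most $m-|J|$.

Both hold for $k=0$. Given stage $k$, let $A_\pm$ be the set of $x$ for which the vector in (α) can be chosen with $\pm y_{k+1}>0$. A zero coordinate of a vector in $O(s)$ can be given either sign, so $A_+\cup A_-=X$.

The sets $A_\pm$ are open. Indeed, let $y$ serve at $x$, and let $x'$ be near $x$. Replacing $y_i$ by $h_i(x')$ for $i\le k$ gives a vector $y'\succeq y\succeq s(x)\succeq s(x')$, which serves at $x'$.

Apply (D2) to $B_+=X\setminus A_-$, $B_-=X\setminus A_+$, and the nonempty sets $X_J$. Put $h_{k+1}=p/(k+1)$. Then (β) holds at stage $k+1$. If $\pm h_{k+1}(x)>0$, then $x\in A_\pm$, so (α) holds at $x$.

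Suppose that $h_{k+1}(x)=0$, so that $x\in A_+\cap A_-$. Let
$$I=\{i\le k+1\mid h_i(x)=0\}.$$
By (β), $|I|\le m$. Let $s'$ agree with $\operatorname{sign}h_i(x)$ for $i\le k+1$ and with $s(x)$ at later indices. Since both signs are possible at index $k+1$, we have $s(x)_{k+1}=0$. Together with (α), this gives $s'\succeq s(x)$.

The two vectors showing that $x\in A_+\cap A_-$ vanish on $I\setminus\{k+1\}$, and can be given any signs there. Hence $(s',I)$ is not relaxable. Since $|I|<\kappa(C)$, it does not certify $C$. So some $y\notin C$ satisfies $y\succeq s'$ and $y_I=0$. Its sign vector establishes (α) at stage $k+1$.

The map $h=(h_k)$ is continuous into $\ell^\infty$, and $h(x)\succeq s(x)$ by (α). If $h(x)$ belonged to $C$, it would belong to a finite form contained in $C$ and involving only indices up to some $k$. The vector in (α) would then belong to that form too, which is impossible.

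**(ii)** *Intersection forms.* We first show that, for any sign vector $s$ and $1\le j\le m$, every continuous map $\varphi$ from the boundary of the $j$-ball $B^j$ into $O(s)$ extends over the ball.

Let $w$ be obtained from $s$ by changing its zeros to $+1$. Move the $\Gamma_1$-coordinates of $\varphi$ linearly to those of $w$. Positive coordinates stay positive, so violated clauses stay violated and the homotopy remains in $O(s)$.

The $\Gamma_1$-coordinates are now constant. Thus a clause violated at one point of the sphere is violated nearby. By compactness, there is a finite list of clauses of which at least one is violated at each point. Let $D$ be the finite set of indices $\gamma\in\Gamma_2$ that occur in these clauses and have $s_\gamma=0$. Move all coordinates outside $D$ linearly to those of $w$. This homotopy also remains in $O(s)$.

We may now regard $\varphi$ as a map into the complement of the finite form
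$$C'=\{u\in\mathbb R^D\mid(u,w_{\Gamma\setminus D})\in C\}.$$
A hidden system of $C'$ becomes one of $C$ on adjoining the signs $w_{\Gamma\setminus D}$. Hence $\kappa(C')>m$.

Since $C'$ is closed, we can choose $\eta>0$ smaller than its distance from the image of $\varphi$. On the sphere, let $s'(x)$ record the signs of the coordinates with $|\varphi_\gamma(x)|\ge\eta$, and be zero in the others. Then $s'(x)\notin C'$. In the open ball, put $s'(x)=0$.

Part (i) applies to $C'$ and $s'$. It gives a continuous $\psi:B^j\to\mathbb R^D\setminus C'$ with $\psi(x)\succeq s'(x)$. On the sphere, every point of the segment from $\varphi(x)$ to $\psi(x)$ is $\succeq s'(x)$, and so lies outside $C'$. Thus $\varphi$ is null-homotopic in $O(s)$, as claimed.

Now use (D1) to choose a locally finite open cover $\{U_a\}$ of $X$ whose nerve has dimension at most $m$. Choose it so fine that there are points $x_a$ with $s(x_a)\succeq s(x)$ for all $x\in U_a$.

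For a simplex $\tau$ of the nerve, let $s^\tau$ retain the entries common to all $s(x_a)$, $a\in\tau$, and be zero elsewhere. The sets $O(s^\tau)$ are nonempty and increase with $\tau$. By the claim and induction over skeleta, there is a continuous map $\Psi$ on the nerve taking each closed simplex $\tau$ into $O(s^\tau)$.

Let $\{p_a\}$ be a partition of unity subordinate to the cover, and put $h(x)=\Psi(\sum_ap_a(x)a)$. This map is continuous by local finiteness. For $\tau=\{a\mid p_a(x)>0\}$, we have $s^\tau\succeq s(x)$. Hence $h(x)\in O(s^\tau)\subset O(s(x))$. ∎

**Proof of Lemma 3.2.** Let $\epsilon=(\delta-t)/3$. Choose a locally finite closed cover $\{F_a\}$ of $S$ such that $\bar g$ varies by at most $\epsilon$ on each member. Put $s(x)_\gamma=\pm1$ if $\pm\bar g_\gamma>t+\epsilon$ at some point of some $F_a$ containing $x$. Otherwise put $s(x)_\gamma=0$. Then
$$\pm\bar g_\gamma(x)>t+\epsilon\ \Longrightarrow\ s(x)_\gamma=\pm1\ \Longrightarrow\ \pm\bar g_\gamma(x)>t.\tag{$*$}$$
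In particular, the definition is unambiguous. All members of the cover that meet a small neighborhood of $x$ contain $x$. Hence $s(x)\succeq s(x')$ for $x'$ near $x$.

It follows that $X=\{x\mid O(s(x))\ne\varnothing\}$ is open in $S$. If $x\notin\sigma^t$, some $y\notin C$ lies within distance $t$ of $\bar g(x)$, and $y\succeq s(x)$ by $(*)$. So $X\supset S\setminus\sigma^t$.

Take $h$ from Lemma 6.1. Multiply it by
$$\min\{1,\operatorname{dist}(x,S\setminus X)\}/(1+\|h(x)\|),$$
and extend it by zero. The new $h$ is continuous on $S$, has norm at most $1$, and has the same signs as before on $X$. Define
$$g_\gamma(x)=\operatorname{sign}\bar g_\gamma(x)\cdot\max\{|\bar g_\gamma(x)|-t-\epsilon,\,0\}+\epsilon h_\gamma(x).$$
Then $g$ is continuous, and $\rho(g,\bar g)\le t+2\epsilon<\delta$. For $x\in X$, the first term is zero or has the sign of $h_\gamma(x)$, by $(*)$. Thus $g(x)$ has the signs of $h(x)$, and $g(x)\notin C$. Hence $\sigma(g)\subset\sigma^t$.

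For the last assertion, apply this result with some $t'\in(t,\delta)$. The closure of $S\setminus\sigma^t$ is compact and misses $\sigma^{t'}$, so $g$ maps it into the open complement of $C$. A sufficiently close polynomial approximation of $g-\bar g$ preserves this property and the bound $\rho<\delta$. ∎

**Proof of Theorem 3.1 and Corollary 3.1.** Every $g$ with $\rho(g,\bar g)<\delta$ satisfies $\sigma(g)\supset\sigma^t$ for some $t\in(0,\delta)$. By Lemma 3.2, for each such $t$ some continuous $g$ with $\rho(g,\bar g)<\delta$ satisfies $\sigma(g)\subset\sigma^t$. These inclusions give both formulas. The rest of the theorem follows as in Lemma 3.1.

As $\delta\to0$, the right side of the formula in the corollary tends to $\sup_{\sigma^0}f$. Under the closure property, this equals $F_{\sup}(\bar g)$ for every continuous $f$. If a feasible $\bar x$ lies outside $\operatorname{cl}\sigma^0$, the limit is smaller than $F_{\sup}(\bar g)$ for $f(x)=-\operatorname{dist}(x,\bar x)$. ∎

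**Proof of Theorem 3.2.** Let $(s,I)$ be a hidden system with $|I|=k=\kappa(C)$. Identify $I$ with $\{1,\dots,k\}$. On the boundary $\Sigma$ of $[-1,1]^k$, define $q(x)=s+x$.

Given $x\in\Sigma$, choose $e\in\{-1,1\}^I$ with $e\succeq x$. Since $(s,I)$ is not relaxable, there is a sign vector $u\notin C$ with $u\succeq s+e$. Then $q(x)+u/4$ has the signs of $u$ and lies outside $C$. So the set $\sigma^{1/4}$ belonging to $q$ is empty. Since $\dim\Sigma=k-1<\kappa(C)$, Lemma 3.2 gives a continuous $\varphi:\Sigma\to\mathbb R^\Gamma\setminus C$ with $\rho(\varphi,q)<1/2$.

For $x\in[-1,1]^k$, let $r=\max_i|x_i|$, and put
$$\bar g(0)=s,\qquad\bar g(x)=(1-r)s+r\varphi(x/r)\quad\text{for }r>0.$$
This map is continuous. For $x\ne0$, it has the signs of $\varphi(x/r)$, so $x$ is infeasible. The origin is feasible because $(s,I)$ certifies $C$. It is not in $\sigma^0$, since $s+tu\notin C$ for all $t>0$, with $u$ as above.

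Let $g$ be continuous with $\rho(g,\bar g)<\delta\le1/2$. Wherever $s_\gamma\ne0$, we have $s_\gamma\bar g_\gamma\ge1/2$, so $g\succeq s$. On the face $x_i=\pm2\delta$ of $[-2\delta,2\delta]^k$, we have $\pm\bar g_i\ge\delta$, so $\pm g_i>0$. By the Poincaré–Miranda theorem, $g_I$ vanishes at some point of this cube. That point is feasible for $g$.

Finally, extend $\bar g$ to $[-1,1]^n$ independently of the last $n-k$ variables, and apply the same argument in each slice. ∎

**Proof of Theorem 4.1.** The three preceding proofs use the hypothesis on the type of form only through Lemma 6.1, which covers union forms. ∎

**Verification of Examples 4.1 and 5.1.** In both examples, a vector $y\notin C$ with $y_\gamma>0$ is positive at all later indices. One with $y_\gamma<0$ is negative at all earlier indices. So if $(s,I)$ is not relaxable and $I\ne\varnothing$, then $I$ is a single index $\gamma$, and $s$ has no $+1$ before $\gamma$ and no $-1$ after it. The vector equal to $-1$ before $\gamma$, $0$ at $\gamma$, and $+1$ after $\gamma$ is then $\succeq s$ and lies outside $C$. Thus $(s,I)$ does not certify $C$, and $\kappa(C)=\infty$.

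The descriptions of $\sigma(\bar g)$ are immediate. In both cases the infeasible points are dense, so $\sigma^0=\varnothing$.

In Example 4.1, let $g$ be continuous with $\rho(g,\bar g)<\delta\le1$. Let $z_\gamma$ be the least zero of $g_\gamma$ in $[-\delta,\delta]$. If this interval had no feasible point, $\gamma<\gamma'$ would imply $g_{\gamma'}(z_\gamma)>0$, and hence $z_{\gamma'}<z_\gamma$. This would give uncountably many disjoint intervals $(z_{\gamma+1},z_\gamma)$, which is impossible.

In Example 5.1, let $g$ be continuous with $\rho(g,\bar g)<\delta$, and suppose that an interval has no feasible point. At each of its points, exactly one clause $u(x)$ is violated, and $|u(x)-x|\le\delta$. If $\gamma<u(x)<\gamma'$, then $g_\gamma<0<g_{\gamma'}$ near $x$, so $\gamma\le u\le\gamma'$ there. Thus $u$ is continuous. Being rational-valued, it is constant, and the interval has length at most $2\delta$. ∎

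**Proof of Lemma 5.1.** Let $(s,I)$ certify the composite form, with $|I|<\inf_j\kappa(C_j)$. The set $\{y\succeq s\mid y_I=0\}$ is a product over the groups of coordinates. Hence the restricted pair certifies every $C_j$ in the case of an intersection, and some $C_j$ in the case of a union. Relax those restricted pairs, and choose any remaining signs arbitrarily.

For the conditional form, if $s_0\ne0$, the restricted pair certifies the selected branch, and we relax it there. If $s_0=0$ and $0\notin I$, both branches are certified, and we relax both. If $0\in I$, at least one branch is certified. We relax it and choose $e_0$ to select that branch. ∎

**Proof of Theorem 5.1.** A set of full sign vectors *strongly shatters* $I$ if it contains $2^{|I|}$ vectors that agree outside $I$. We use the following facts (Refs. 12–13). A set is lopsided iff it strongly shatters every set that it shatters. Lopsidedness passes to complements and to intersections with faces of the cube.

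Suppose that $\kappa(C)=\infty$. A sign vector $s\in C$, together with its zero set, is a certifying pair and so is relaxable. Hence $C$ is a union of closed orthants. We may therefore assume this in both directions.

Let $B=\{-1,1\}^\Gamma\setminus C$ and $B_s=\{b\in B\mid b\succeq s\}$. A vector $y$ lies outside $C$ iff every full sign vector $b\succeq y$ lies in $B$. So $(s,I)$ is not relaxable iff $B_s$ shatters $I$, and it fails to certify iff $B_s$ strongly shatters $I$. Thus $\kappa(C)=\infty$ iff every $B_s$ is lopsided. This holds iff $B$, or equivalently its complement, is lopsided. ∎

**Proof of Corollary 5.1.** Let $\bar s=\operatorname{sign}\bar g(x)$ have zero set $Z$, and let $C'=\{u\in\mathbb R^Z\mid\bar s+u\in C\}$. A hidden system $(s',I)$ of $C'$ gives the hidden system $(\bar s+s',I)$ of $C$. So if the conclusion fails, $\kappa(C')>n$.

Choose a neighborhood $U$ of $x$ that misses $\sigma^0$ and on which $\bar g\succeq\bar s$. No point of $U$ is strictly feasible for $\bar g_Z$ and $C'$. By Lemma 3.2, arbitrarily small continuous changes of $\bar g_Z$ make all of $U$ infeasible. This contradicts lsc. ∎

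**Proof of Theorem 5.2.** **(i)** *Sufficiency of (b).* The closure property implies lsc by Lemma 3.1. Suppose that it fails. Then some relatively open $U\subset S$ meets $\sigma(\bar g)$ and misses $\sigma^0$. Choose a feasible $x\in U$ at which $\bar g$ has as many nonzero coordinates as possible. Let $s=\operatorname{sign}\bar g(x)$, with zero set $Z$.

Since $x\notin\sigma^0$, the set $V_s$ is nonempty. Near $x$ we have $\bar g\succeq s$ and, by maximality, $\bar g_Z\in V_s\cup\{0\}$. Take $b$ as in (b). As $V_s$ is a cone, adding $\epsilon b$ makes this whole neighborhood infeasible for every $\epsilon>0$. So $\sigma$ is not lsc.

**(ii)** *Necessity of (b).* Let $V=V_s$ violate (b). Then $0\notin V$, since otherwise $V=\mathbb R^Z$. For each $j\ge1$, the open set $V\cap\{\|u\|<1/j\}$ is a countable union of closed cubes. Map a sequence of disjoint closed intervals in $(1/(j+1),1/j)$, accumulating only at $1/j$, onto these cubes by Peano curves.

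Let $S$ consist of all these intervals and $0$. Call the resulting map $u$, with $u(0)=0$. Then $\bar g=s+u$ is continuous, $\sigma(\bar g)=\{0\}$, and $\sigma^0=\varnothing$.

For each sign vector $e\in V$, choose $v^e\in V$ with $v^e+e\notin V$. Let $M=\max_e\|v^e\|$. Consider a constant perturbation $b$ with $\|b\|<1$. If $b_Z\notin V$, the origin stays feasible.

Otherwise, let $e=\operatorname{sign}b_Z$. Multiply $v^e_\gamma$ by $|b_\gamma|$ if $b_\gamma\ne0$, and by $\|b\|$ if $b_\gamma=0$. This gives $v\in V$ with $v+b_Z\notin V$ and $\|v\|\le M\|b\|$. When $M\|b\|<1/j$, some $x<1/j$ has $u(x)=v$, and this point is feasible. Hence $\sigma$ is lsc, and (a) fails. ∎

**Proof of Theorem 5.3.** As in Ref. 11, we reduce from an undecidable extension problem, here the word problem. By the Novikov–Boone theorem (Ref. 18), there is a finite connected simplicial complex $K$ in which it is undecidable whether a closed edge path is null-homotopic. After barycentric subdivision, any set of pairwise adjacent vertices spans a simplex. No vertex is adjacent to all others, since $K$ is not a cone.

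Let $v_1,\dots,v_k,v_1$ be a closed edge path with $k\ge3$. Divide $E^2$ by rational rays into consecutive closed sectors $W_1,\dots,W_k$, each of angle less than $\pi$. Let $A$ be the disjoint union of the vertex set of $K$ and $\{1,\dots,k\}$. Label its elements by $\ell(v)=v$ and $\ell(i)=v_i$.

Say that two elements of $A$ *clash* if their labels are distinct and nonadjacent. Let $\Gamma$ be the set of clashing pairs. Order each pair $\gamma=\{a,b\}$ arbitrarily, and set $s^a_\gamma=1$, $s^b_\gamma=-1$, and $s^c_\gamma=0$ for $c\notin\gamma$. Define
$$Q_a=\{y\mid y\succeq s^a\},\qquad O=\bigcup_{a\in A}Q_a,\qquad C=\mathbb R^\Gamma\setminus O.$$
Then $C$ is a finite form. It contains $0$ because every $s^a$ is nonzero.

There is a rational linear map $\bar g$ with $\bar g(W_i\setminus\{0\})\subset Q_i$ for all $i$. Indeed, each $\bar g_\gamma$ has a prescribed sign on at most two sectors. If there are two, they are not consecutive, so they are pointed cones meeting only at $0$ and can be strictly separated. The map $\bar g$ can be computed from the path, and $\sigma(\bar g)=\{0\}$.

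A family of the open convex sets $Q_a$ has a common point iff their labels span a simplex of $K$. By the nerve theorem (Ref. 19, Section 4.G), a partition of unity defines a homotopy equivalence from $O$ to the nerve of this cover. The map $\ell$ is a deformation retraction of the nerve onto $K$, because $\tau\cup\ell(\tau)$ is a simplex whenever $\tau$ is. Let $r:O\to K$ be the composite equivalence.

Parametrize the edge path on the unit circle so that it rests at $v_i$ in $W_i$ and crosses edges only very near the dividing rays. Its value at $x$ and the point $r(\bar g(x))$ both lie in the simplex spanned by $\{\ell(a)\mid\bar g(x)\in Q_a\}$. So the two loops are homotopic. Hence $\bar g$ restricted to the circle is null-homotopic in $O$ iff the path is null-homotopic in $K$.

Suppose that the path is not null-homotopic, and fix $\epsilon>0$. On the circle of radius $\epsilon$, every continuous $g$ close enough to $\bar g$ is homotopic to $\bar g$ in $O$. Such a $g$ cannot map the enclosed disk into $O$, so the disk contains a feasible point. Thus $\sigma$ is lsc.

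Suppose that the path is null-homotopic. Extend $\bar g$ from the unit circle to a continuous map $\psi$ of the disk into $O$. Let $g(x)=\epsilon\psi(x/\epsilon)$ on the disk of radius $\epsilon$, and $g=\bar g$ elsewhere. Then $g$ is continuous, $\rho(g,\bar g)=O(\epsilon)$, and $\sigma(g)=\varnothing$. Thus $\sigma$ is not lsc.

Finally, add the alternative that $x$ lie in a fixed triangle away from the origin, described by three new affine inequalities. The feasibility region is now compact with nonempty strict interior. The triangle is stable and has no effect near the origin, so the equivalence is unchanged. ∎
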